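# A Short Proof of a Corrected Wilks' Theorem for Empirical Likelihood Ratio Tests in High Dimensional Heteroscedastic Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Wang, Zhong and Cui (2018). It asserts a chi-square limit for the empirical likelihood ratio statistic when the estimating function is an independent leading term plus a plug-in remainder. As stated, the theorem is false. It becomes true, for a positive limiting variance, once the leading terms satisfy Lindeberg's condition and the remainders are negligible in mean square. Two examples show that neither addition can be omitted, while the original convex hull condition can. We prove the corrected theorem from a deterministic inequality between the empirical likelihood statistic and the squared self-normalized sum. The argument takes a few lines and needs no multiplier equation, convex hull lemma or third order expansion. For uniformly sub-Gaussian data and the original rate conditions, the two additions hold for all three estimating equations of that paper.

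# 1 Introduction

Empirical likelihood (EL) provides likelihood ratio tests without a parametric model (Owen, 1990, 2001). It is attractive under heteroscedasticity because it requires no separate variance estimate. Wang et al. (2018) used this property to test one coefficient of a high dimensional linear model, building on the estimators of Zhang and Zhang (2014), Lan et al. (2016) and Liu and Luo (2014). Their three tests rest on one general Wilks' theorem, their Theorem 1.

Several proofs of theorems of this type are available. Owen (2001, Chapter 11) shows that zero lies inside the convex hull of the data, obtains a Lagrange multiplier, bounds it, expands it, and substitutes it into a Taylor series. Hjort et al. (2009) assume the hull condition and compare the maximum of the dual criterion with that of a quadratic approximation. Peng and Schick (2013) turn Owen's argument into deterministic inequalities and remove the hull condition by a separate lemma. Duchi et al. (2021) and Namkoong (2026) work with the weights and compare EL with a least squares problem.

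The closest argument to ours is that of Ram and Ramdas (2026), who prove a law of the iterated logarithm for the related $\mathrm{KL}_{\inf}$ statistic. They bound it above using affine weights and below using one dual point, and then show that the cubic Taylor remainders vanish. We use the same weights and the same two-sided strategy. The weak duality step is standard; see, for example, Gao et al. (2026, Appendix A.13). A Bernstein type lower bound for the EL statistic also appears in Gupta et al. (2026).

This paper reduces the analysis of the optimization problem to one inequality. Let $\ell$ be minus twice the log EL ratio for the hypothesis that real numbers $m_1,\dots,m_n$ have mean zero. Whenever $\sum_i m_i\ne0$,

$$
\left|\frac1\ell-\frac{\sum_i m_i^2}{(\sum_i m_i)^2}\right|\le\frac{\max_i|m_i|}{|\sum_i m_i|},\tag{1.1}
$$

where $1/\infty=0$. We have not found this two-sided bound in the literature. After a rescaling that makes the sum equal to the sum of squares, both sides follow from one quadratic bound on the logarithm. There is no optimizer to locate and no remainder to estimate.

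The statement of Wang et al. (2018) cannot be proved as it stands, because it has counterexamples. We prove it with two added conditions and check those conditions for their three estimating equations. The corrected limit theorem could also be deduced from Theorem 6.1 of Peng and Schick (2013), so our contribution to it is the shorter proof. We refer throughout to the statements in the authors' manuscript, and have not seen the supplement containing their proofs.

Section 2 fixes the notation and Section 3 gives the counterexamples. Section 4 states the inequality, the corrected theorem and the applications, and Section 5 concludes. Proofs are in the Appendix. The complete proof of the main theorem consists of Sections B.1 and B.2.

# 2 Basic setup and notations

The model is

$$
\mathbb Y=\mathbb X\boldsymbol\beta^0+\boldsymbol\epsilon,\tag{2.1}
$$

where the $n\times p$ matrix $\mathbb X$ has rows $\mathbf X_i^\intercal$ and columns $\mathbb X_k$. The pairs $(\mathbf X_i,\epsilon_i)$ are independent, and $\mathrm E(\epsilon_i\mid\mathbf X_i)=0$. The $\mathbf X_i$ are identically distributed with mean zero and covariance $\boldsymbol\Sigma=((\sigma_{kl}))$. We write $s$ for the number of nonzero entries of $\boldsymbol\beta^0$, and the subscript $\backslash j$ deletes coordinate $j$.

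The target is $\beta_j^0$. Estimating functions $m_{ni}(\beta_j)$, which may involve estimated nuisance parameters, are decomposed at the true value as

$$
m_{ni}:=m_{ni}(\beta_j^0)=W_{ni}+R_{ni}.
$$

The EL ratio and its test statistic are

$$
\mathrm{EL}_n=\sup\Big\{\prod_{i=1}^n np_i:\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_im_{ni}=0\Big\},\qquad \ell_n=-2\log\mathrm{EL}_n.\tag{2.2}
$$

Weights satisfying these constraints are called *feasible*. If there are none, then $\ell_n=\infty$. We also put

$$
S_n=\sum_i m_{ni},\qquad V_n=\sum_i m_{ni}^2,\qquad M_n=\max_i|m_{ni}|,\qquad T_n=S_n^2/V_n,
$$

with $T_n=0$ if $V_n=0$.

# 3 Asymptotic properties under the existing conditions

Theorem 1 of Wang et al. (2018) asserts that $\ell_n\xrightarrow{d}\chi_1^2$ under the following conditions.

**(C0)** $\mathrm P(\min_i m_{ni}<0<\max_i m_{ni})\to1$.

**(C1)** For each $n$, the $W_{ni}$ are independent and centered, and $s_n^2:=\sum_i\mathrm EW_{ni}^2$ satisfies $s_n^2/n\to\sigma_w^2$.

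**(C2)** $\sum_iR_{ni}=o_p(n^{1/2})$ and $\max_i|R_{ni}|=o_p(n^{1/2})$.

We take $0<\sigma_w^2<\infty$ to be part of (C1). Both examples below have $\sigma_w^2=1$.

## 3.1 The remainder term

Condition (C2) allows the remainders to change the sum of squares at first order.

**Proposition 1.** *Let $W_{ni}=W_i$ be independent $N(0,1)$ variables with average $\bar W$, and let $R_{ni}=(c-1)(W_i-\bar W)$ for a constant $c>0$. Then (C0)–(C2) hold, and $\ell_n\xrightarrow{d}c^{-2}\chi_1^2$.*

For $c=1/2$, the nominal 5% test has asymptotic size about 33%.

## 3.2 The leading term

Condition (C1) allows the variance to come from values that are almost never observed.

**Proposition 2.** *Let $\xi_i$ be uniform on $\{-1,1\}$ and $\zeta_i$ be Bernoulli with mean $i^{-2}$, all independent. Put $W_{ni}=W_i=(1+2\xi_i)/i-i\zeta_i$ and $R_{ni}=0$. Then (C0)–(C2) hold, and $\ell_n\xrightarrow{p}\infty$.*

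Both examples occur within model (2.1). Take covariates that are independent random signs, independent of the $W_i$, and set $\epsilon_i=X_{ij}W_i$ and $\boldsymbol\beta^0_{\backslash j}=\mathbf 0$. Use

$$
m_{ni}(\beta_j)=cX_{ij}Y_i+(1-c)\hat\theta-\beta_j,\qquad \hat\theta=n^{-1}\sum_iX_{ij}Y_i,
$$

with $c=1$ in the second example.

# 4 Wilks' theorem for the EL based approaches

Our main tool is deterministic, so we omit the subscript $n$ in stating it.

**Proposition 3.** *Let $m_1,\dots,m_n$ be real numbers with $S\neq0$, and put $\delta=M|S|/V$. Then*

$$
\ell\ge\frac{T}{1+\delta},\qquad\text{and, if }\delta<1,\qquad \ell\le\frac{T}{1-\delta}.\tag{4.1}
$$

*Consequently $|1/\ell-1/T|\le M/|S|$, whatever the value of $\delta$.*

The last bound is (1.1). It is an equality when all the $m_i$ are equal, so its constant cannot be reduced.

The examples of Section 3 lead to two further conditions.

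**(C3)** For every $a>0$, $\;L_n(a):=n^{-1}\sum_i\mathrm E\{W_{ni}^2\,\mathbf 1(|W_{ni}|>a\sqrt n)\}\to0$.

**(C4)** $\sum_iR_{ni}^2=o_p(n)$.

Under (C1), condition (C3) is Lindeberg's condition. Condition (C4) corresponds to (6.6) of Peng and Schick (2013), and it implies the second half of (C2).

**Theorem 1.** *Suppose that (C1), with $0<\sigma_w^2<\infty$, (C2) and (C3) hold.*

*(a) For any $\kappa>0$, $\ell_n\xrightarrow{d}\kappa\chi_1^2$ if and only if $T_n\xrightarrow{d}\kappa\chi_1^2$.*

*(b) If (C4) also holds, then $\ell_n\xrightarrow{d}\chi_1^2$, and (C0) is automatically satisfied.*

**Remark 1.** The example in Proposition 1 satisfies (C0)–(C3), and the example in Proposition 2 satisfies (C0)–(C2) and (C4). Hence neither added condition can be deleted from part (b). Part (a) gives the exact criterion for the chi-square limit when (C4) is not assumed.

The following subsections apply Theorem 1 to the three estimating equations of Wang et al. (2018). In each, $\hat{\boldsymbol\beta}$ is an initial estimator and $\eta_i$ is a population regression residual. The assumptions are listed in Appendix A.

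## 4.1 EL method based on low dimensional projection

Let $\mathbf w^0=\boldsymbol\Sigma_{\backslash j,\backslash j}^{-1}\boldsymbol\Sigma_{\backslash j,j}$ have estimator $\hat{\mathbf w}$, and put $\eta_i=X_{ij}-\mathbf X_{i,\backslash j}^\intercal\mathbf w^0$. Take

$$
m_{ni}(\beta_j)=(X_{ij}-\mathbf X_{i,\backslash j}^\intercal\hat{\mathbf w})(Y_i-X_{ij}\beta_j-\mathbf X_{i,\backslash j}^\intercal\hat{\boldsymbol\beta}_{\backslash j}),\qquad W_{ni}=\epsilon_i\eta_i.
$$

**Theorem 2.** *Under Assumptions 1 and 2, conditions (C2)–(C4) hold and $\ell_n\xrightarrow{d}\chi_1^2$.*

## 4.2 EL method based on KFC projection

Let $\mathcal S\not\ni j$ be a nonrandom set of key confounders (KFC), and let $\mathcal S^*$ be the complement of $\mathcal S\cup\{j\}$. Let $\mathcal P$ be the orthogonal projection onto the column space of $\mathbb X_{\mathcal S}$, and $\mathcal Q=\mathbf I-\mathcal P$. Put $\eta_i=X_{ij}-\boldsymbol\Sigma_{j\mathcal S}\boldsymbol\Sigma_{\mathcal{SS}}^{-1}\mathbf X_{i\mathcal S}$ and take

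$$
m_{ni}(\beta_j)=(\mathcal Q\mathbb X_j)_i\,\{\mathcal Q(\mathbb Y-\mathbb X_j\beta_j-\mathbb X_{\mathcal S^*}\hat{\boldsymbol\beta}_{\mathcal S^*})\}_i,\qquad W_{ni}=\epsilon_i\eta_i.
$$

**Theorem 3.** *Under Assumptions 1 and 3, conditions (C2)–(C4) hold and $\ell_n\xrightarrow{d}\chi_1^2$.*

## 4.3 EL method based on inverse projection

Let $\boldsymbol\gamma^0$ be the population regression coefficient of $X_{ij}$ on $(Y_i,\mathbf X_{i,\backslash j}^\intercal)$, with residual $\eta_i$ and estimator $\hat{\boldsymbol\gamma}$. The target is now $\mathfrak b^0=-\mathrm E(\epsilon_i\eta_i)$. As in Wang et al. (2018), $\boldsymbol\gamma^0$ and $\mathfrak b^0$ are taken not to depend on $i$. At the true value,

$$
m_{ni}=(Y_i-\mathbf X_i^\intercal\hat{\boldsymbol\beta})\{X_{ij}-(Y_i,\mathbf X_{i,\backslash j}^\intercal)\hat{\boldsymbol\gamma}\}+\mathfrak b^0,\qquad W_{ni}=\epsilon_i\eta_i+\mathfrak b^0.
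$$

**Theorem 4.** *Under Assumptions 1 and 4, conditions (C3) and (C4) hold. If in addition $\sum_iR_{ni}=o_p(n^{1/2})$, then $\ell_n\xrightarrow{d}\chi_1^2$.*

**Remark 2.** The extra hypothesis is the first half of the original condition (C2). Theorem 4 of Wang et al. (2018) does not assume it, but it does not follow from the rate conditions. For instance, let $(\mathbf X_i^\intercal,\epsilon_i)$ be standard normal and $\beta_j^0=0$, so that $\boldsymbol\gamma^0=\mathbf 0$. The choices $\hat{\boldsymbol\gamma}=\mathbf 0$ and $\hat{\boldsymbol\beta}=\boldsymbol\beta^0+n^{-1/2}\mathbf e_j$ meet those rates, yet $n^{-1/2}\sum_iR_{ni}=-n^{-1}\sum_iX_{ij}^2\xrightarrow{p}-1$.

# 5 Discussion

Multiplying (1.1) by $S^2$ gives $|S^2/\ell-V|\le M|S|$. This quantifies the self-studentization of EL: the statistic divides $S^2$ by a quantity within $M|S|$ of the sum of squares. It also explains why the plug-in remainders must be controlled in the sum of squares as well as in the sum.

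The bounds (4.1) extend to vectors $\mathbf m_i$. Suppose that $\mathbf S=\sum_i\mathbf m_i\ne\mathbf 0$ and that $\mathbf V=\sum_i\mathbf m_i\mathbf m_i^\intercal$ is invertible. Put $x_i=\mathbf m_i^\intercal\mathbf V^{-1}\mathbf S$, $T=\mathbf S^\intercal\mathbf V^{-1}\mathbf S$ and $\delta=\max_i|x_i|$. The proof in Section B.1 then applies, because feasible weights satisfy $\sum_ip_ix_i=0$ and because $\sum_i(1-x_i)\mathbf m_i=\mathbf 0$.

# A Technical assumptions

These assumptions are used only in Theorems 2–4. The rates are those of Wang et al. (2018), or consequences of them. We make explicit the uniformity of the sub-Gaussian bounds and the nondegeneracy of the variance.

**Assumption 1.**

1. $p\ge n$, $s\ge1$ and $s\log p=o(\sqrt n)$.
2. $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_1=O_p(s\sqrt{\log p/n})$.
3. The sub-Gaussian norms of $\epsilon_i$, $X_{ik}$ and $\eta_i$ are bounded uniformly in $i$, $k$ and $n$.
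4. $\liminf_n s_n^2/n>0$.

**Assumption 2.**

1. $\|\mathbb X(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)\|_2^2=O_p(s\log p)$.
2. $\|\hat{\mathbf w}-\mathbf w^0\|_1=o_p(1/\sqrt{\log p})$ and $\|\mathbb X_{\backslash j}(\hat{\mathbf w}-\mathbf w^0)\|_2^2=o_p(\sqrt n)$.

**Assumption 3.**

1. $\mathbf X_i\sim N(\mathbf 0,\boldsymbol\Sigma)$, with the eigenvalues of $\boldsymbol\Sigma$ bounded away from $0$ and $\infty$.
2. $|\mathcal S|=O(n^{1/3})$.
3. $s\sqrt{\log p}\,\max_{k\in\mathcal S^*}|\rho_k|\to0$, where $\rho_k=\sigma_{jk}-\boldsymbol\Sigma_{j\mathcal S}\boldsymbol\Sigma_{\mathcal{SS}}^{-1}\boldsymbol\Sigma_{\mathcal Sk}$.

**Assumption 4.** $\|\mathbb X(\hat{\boldsymbol\beta}-\boldsymbol\beta^0)\|_2^2=O_p(s\log p)$ and $\|(\mathbb Y,\mathbb X_{\backslash j})(\hat{\boldsymbol\gamma}-\boldsymbol\gamma^0)\|_2^2=o_p(\sqrt n)$.

# B Technical proofs

## B.1 Proof of Proposition 3

Put $x_i=m_iS/V$. The constraint on the weights becomes $\sum_ip_ix_i=0$, and

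$$
\sum_ix_i=\sum_ix_i^2=T,\qquad\max_i|x_i|=\delta.
$$

For $|u|\le r<1$ we have $u-\log(1+u)=\int_0^u v(1+v)^{-1}dv\le u^2/\{2(1-r)\}$. Summing over $u=tx_i$ gives, whenever $|t|\delta<1$,

$$
G(t):=2\sum_i\log(1+tx_i)\ \ge\ 2tT-\frac{t^2T}{1-|t|\delta}.\tag{B.1}
$$

*Lower bound.* Take $t=1/(1+\delta)$, so that $1-t\delta=t>0$. For any feasible weights, $\log y\le y-1$ gives

$$
\sum_i\log\{np_i(1+tx_i)\}\le n\sum_ip_i(1+tx_i)-n=0.
$$

Hence $\ell\ge G(t)\ge 2tT-tT=T/(1+\delta)$.

*Upper bound.* Let $\delta<1$. The numbers $1-x_i$ are positive, sum to $n-T$, and satisfy $\sum_i(1-x_i)x_i=0$. So $p_i=(1-x_i)/(n-T)$ is feasible, and

$$
\ell\le-G(-1)+2n\log(1-T/n)\le\Big(2T+\frac{T}{1-\delta}\Big)-2T=\frac T{1-\delta}.
$$

Taking reciprocals gives $(1-\delta)/T\le1/\ell\le(1+\delta)/T$, where the first inequality is trivial if $\delta\ge1$. Finally, $\delta/T=M/|S|$. ∎

## B.2 Proof of Theorem 1

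We use Lindeberg's central limit theorem (Billingsley, 1995, Theorem 27.2): under (C1) and (C3), $n^{-1/2}\sum_iW_{ni}\xrightarrow{d}N(0,\sigma_w^2)$.

(a) The union bound and Markov's inequality give $\mathrm P(\max_i|W_{ni}|>a\sqrt n)\le L_n(a)/a^2\to0$. Together with (C2), this yields

$$
S_n/\sqrt n\xrightarrow{d}N(0,\sigma_w^2),\qquad M_n/\sqrt n\xrightarrow{p}0.\tag{B.2}
$$

The normal limit has no atom at zero, so $\mathrm P(S_n=0)\to0$ and $M_n/|S_n|\xrightarrow{p}0$. Proposition 3 now gives $1/\ell_n-1/T_n\xrightarrow{p}0$. Part (a) follows from Slutsky's lemma and the continuity of $y\mapsto1/y$ on $(0,\infty)$.

(b) Split each $W_{ni}^2$ according to whether $|W_{ni}|\le a\sqrt n$. The average of the truncated parts has variance at most $a^2s_n^2/n$, and the average of the other parts has mean $L_n(a)$. Thus

$$
\mathrm E\Big|n^{-1}\sum_iW_{ni}^2-s_n^2/n\Big|\le a(s_n^2/n)^{1/2}+2L_n(a).
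$$

Letting $n\to\infty$ and then $a\to0$ shows that $n^{-1}\sum_iW_{ni}^2\xrightarrow{p}\sigma_w^2$. By (C4) and the triangle inequality in $\mathbb R^n$, also $V_n/n\xrightarrow{p}\sigma_w^2$. With (B.2) this gives $T_n\xrightarrow{d}\chi_1^2$, and hence $\ell_n\xrightarrow{d}\chi_1^2$ by (a).

In particular, with probability tending to one, feasible weights exist and $S_n\ne0$. The $m_{ni}$ must then take both signs, which is (C0). ∎

## B.3 Proofs of Propositions 1 and 2

*Proposition 1.* Conditions (C1) and (C3) hold for standard normal variables. Condition (C2) holds because $\sum_iR_{ni}=0$ and $\max_i|R_{ni}|\le2|c-1|\max_i|W_i|=o_p(\sqrt n)$.

We have $m_{ni}=cW_i+(1-c)\bar W$. Almost surely $\bar W\to0$, $\max_{i\le n}W_i\to\infty$ and $\min_{i\le n}W_i\to-\infty$, which gives (C0). Finally, $S_n=\sum_iW_i$ and $V_n/n\xrightarrow{p}c^2$. Hence $T_n\xrightarrow{d}c^{-2}\chi_1^2$, and Theorem 1(a) applies. ∎

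*Proposition 2.* Direct calculation gives $\mathrm EW_i=0$ and $\mathrm EW_i^2=1+3i^{-2}$, so (C1) holds. Condition (C2) is trivial.

By the Borel–Cantelli lemma, almost surely only finitely many $\zeta_i$ are nonzero. Thus $W_i$ is eventually $3/i$ or $-1/i$, according to the sign of $\xi_i$. This gives (C0), and shows that $V_n$ and $M_n$ are almost surely bounded. Since $\sum_{i\le n}\xi_i/i$ has bounded variance, $S_n=\log n+O_p(1)$. Proposition 3 then yields

$$
\ell_n\ge S_n^2/(V_n+M_n|S_n|)\xrightarrow{p}\infty.\qquad∎
$$

## B.4 Proofs of Theorems 2–4

We use three standard facts (Vershynin, 2010, Section 5.2).

- The largest square among $N\ge2$ uniformly sub-Gaussian variables has expectation $O(\log N)$.
- Products of two uniformly sub-Gaussian variables are uniformly sub-exponential.
- Consider at most $p$ sums, each of at most $n$ independent, centered, uniformly sub-exponential terms. If $\log p=O(n)$, their largest absolute value is $O_p(\sqrt{n\log p})$. This is Bernstein's inequality with a union bound.

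**Common step.** Put $\boldsymbol\Delta=\boldsymbol\beta^0-\hat{\boldsymbol\beta}$. In each case there are vectors $\mathbf A$ and $\mathbf B$, given below, such that

$$
R_{ni}=(\epsilon_i+A_i)(\eta_i+B_i)-\epsilon_i\eta_i=\eta_iA_i+\epsilon_iB_i+A_iB_i.
$$

The $W_{ni}$ are independent and centered, with bounded fourth moments. Hence $L_n(a)=O(a^{-2}n^{-1})$, and (C3) holds. By Hölder's inequality,

$$
\|\mathbf R\|_2\le\|\boldsymbol\eta\|_4\|\mathbf A\|_4+\|\boldsymbol\epsilon\|_4\|\mathbf B\|_4+\|\mathbf A\|_4\|\mathbf B\|_4.
$$

Since $\|\boldsymbol\eta\|_4$ and $\|\boldsymbol\epsilon\|_4$ are $O_p(n^{1/4})$, condition (C4) follows from

$$
\|\mathbf A\|_4+\|\mathbf B\|_4=o_p(n^{1/4}).\tag{B.3}
$$

The ratio $s_n^2/n$ is bounded away from $0$ and $\infty$. Every subsequence therefore has a further subsequence along which (C1) holds, and the proof of Theorem 1 applies along it. It remains to check (B.3) and, for Theorems 2 and 3, that $\sum_iR_{ni}=o_p(\sqrt n)$. We use $\|\mathbf v\|_4\le\min(\|\mathbf v\|_2,\,n^{1/4}\|\mathbf v\|_\infty)$ for $\mathbf v\in\mathbb R^n$.

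**Theorem 2.** Here $\mathbf A=\mathbb X_{\backslash j}\boldsymbol\Delta_{\backslash j}$ and $\mathbf B=\mathbb X_{\backslash j}(\mathbf w^0-\hat{\mathbf w})$. For $k\ne j$, both $X_{ik}\eta_i$ and $X_{ik}\epsilon_i$ are centered. Therefore

$$
|\boldsymbol\eta^\intercal\mathbf A|+|\boldsymbol\epsilon^\intercal\mathbf B|\le O_p(\sqrt{n\log p})\,(\|\boldsymbol\Delta\|_1+\|\hat{\mathbf w}-\mathbf w^0\|_1)=o_p(\sqrt n).
$$

By assumption, $\|\mathbf B\|_2$ and $\|\mathbb X\boldsymbol\Delta\|_2$ are $o_p(n^{1/4})$. Since $\mathbb X\boldsymbol\Delta=\mathbf A+\Delta_j\mathbb X_j$,

$$
\Delta_j\,\boldsymbol\eta^\intercal\mathbb X_j=\boldsymbol\eta^\intercal\mathbb X\boldsymbol\Delta-\boldsymbol\eta^\intercal\mathbf A=o_p(n^{3/4}).
$$

Now $\boldsymbol\eta^\intercal\mathbb X_j/n=\mathrm E\eta_1^2+o_p(1)$. Moreover, $\mathrm E\eta_1^2$ is bounded away from zero, by Assumption 1 and the bound $\mathrm EW_{ni}^2\le(\mathrm E\eta_1^2)^{1/2}(\mathrm E\epsilon_i^4\eta_i^2)^{1/2}$. Hence $\Delta_j=o_p(n^{-1/4})$, and

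$$
\|\mathbf A\|_2\le\|\mathbb X\boldsymbol\Delta\|_2+|\Delta_j|\,\|\mathbb X_j\|_2=o_p(n^{1/4}).
$$

This proves (B.3) and $\mathbf A^\intercal\mathbf B=o_p(\sqrt n)$. Thus $\sum_iR_{ni}=o_p(\sqrt n)$. ∎

**Theorem 3.** For $k\notin\mathcal S$, put $\boldsymbol\eta^{(k)}=\mathbb X_k-\mathbb X_{\mathcal S}\boldsymbol\Sigma_{\mathcal{SS}}^{-1}\boldsymbol\Sigma_{\mathcal Sk}$, so that $\boldsymbol\eta=\boldsymbol\eta^{(j)}$. These vectors are jointly Gaussian and independent of $\mathbb X_{\mathcal S}$, and $\mathcal Q\mathbb X_k=\mathcal Q\boldsymbol\eta^{(k)}$. Thus

$$
\mathbf A=-\mathcal P\boldsymbol\epsilon+\mathbf U,\qquad\mathbf B=-\mathcal P\boldsymbol\eta,\qquad\mathbf U=\sum_{k\in\mathcal S^*}\Delta_k\mathcal Q\boldsymbol\eta^{(k)}.
$$

Independence gives $\mathrm E\|\mathcal P\boldsymbol\eta\|_2^2=O(|\mathcal S|)$. Given $\mathbb X$, the errors are independent and centered, so

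$$
\mathrm E\|\mathcal P\boldsymbol\epsilon\|_2^2=\mathrm E\sum_i\mathcal P_{ii}\epsilon_i^2\le|\mathcal S|\,\mathrm E\max_i\epsilon_i^2=O(|\mathcal S|\log n).
$$

Both expectations are $o(\sqrt n)$. Given $\mathbb X_{\mathcal S}$, every coordinate of every $\mathcal Q\boldsymbol\eta^{(k)}$ is centered normal with bounded variance. Hence $\|\mathbf U\|_\infty\le\|\boldsymbol\Delta\|_1O_p(\sqrt{\log(np)})=o_p(1)$, and (B.3) follows.

Next,

$$
\sum_iR_{ni}=-\boldsymbol\eta^\intercal\mathcal P\boldsymbol\epsilon+\sum_{k\in\mathcal S^*}\Delta_k\,\boldsymbol\eta^\intercal\mathcal Q\boldsymbol\eta^{(k)}.
$$

The first term is at most $\|\mathcal P\boldsymbol\eta\|_2\|\mathcal P\boldsymbol\epsilon\|_2=o_p(\sqrt n)$ in absolute value. For the second, condition on $\mathbb X_{\mathcal S}$ and use an orthonormal basis of the range of $\mathcal Q$. Then $\boldsymbol\eta^\intercal\mathcal Q\boldsymbol\eta^{(k)}$ is a sum of $n-|\mathcal S|$ independent copies of $\eta_1\eta_1^{(k)}$, which has mean $\rho_k$. The second term is therefore at most

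$$
\|\boldsymbol\Delta\|_1\Big\{n\max_{k\in\mathcal S^*}|\rho_k|+O_p(\sqrt{n\log p})\Big\}=o_p(\sqrt n)
$$

in absolute value. ∎

**Theorem 4.** Here $\mathbf A=\mathbb X\boldsymbol\Delta$ and $\mathbf B=(\mathbb Y,\mathbb X_{\backslash j})(\boldsymbol\gamma^0-\hat{\boldsymbol\gamma})$. Both have Euclidean norm $o_p(n^{1/4})$ by Assumptions 1 and 4, so (B.3) holds. ∎
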